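\documentclass[12pt]{article}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Infinite Variance Quantum Monte Carlo\\ in All Directions at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet, Szegedy and Wang obtained a quadratic quantum speed-up for estimating the mean of a real random variable when a bound on its $(1+\delta)^{\text{th}}$ moment is known. We extend their theorem to random vectors, with an algorithm that is given a sample budget in place of a moment bound. Its inputs are the code of a random vector $X\in\bR^d$, the exponent $\delta\in(0,1]$ and a budget of $n\ge cd/\delta^2$ quantum samples, where $c$ is an absolute constant. With probability at least $4/5$, its error in every direction is at most $c\,\delta^{-1/2}(d/n)^{2\delta/(1+\delta)}$ times the centered $L^{1+\delta}$ norm of $X$ in that direction. It follows that in any norm, if the central $(1+\delta)^{\text{th}}$ moments of the unit linear functionals are at most $C$, an error $\epsilon\le C^{1/(1+\delta)}/50$ costs $\calO_\delta(d\,C^{1/2\delta}\epsilon^{-(1+\delta)/2\delta})$ samples, with no logarithmic factor. We prove a matching lower bound for the $\ell_s$ norms with $1\le s\le(1+\delta)/\delta$, which include the Euclidean norm. At the price of a factor $\log^2(2d)$ in the budget, the algorithm does not need $\delta$ either.
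\end{abstract}

\section{Introduction}

A simulation often returns many numbers at once, and the quantities of interest are linear combinations of them. If $X\in\bR^d$ lists the losses on $d$ assets, each portfolio $\theta$ has its own loss $\ip{\theta}{X}$. Some of these losses may have infinite variance, while a hedged portfolio may fluctuate far less than any one asset. When the portfolio is chosen after the simulation, we want a single estimate of $\mu=\bE[X]$ that is accurate for all $\theta$, each on the scale of its own fluctuations.

Questions of this kind are familiar in classical statistics. Cherapanamjeri, Tripuraneni, Bartlett and Jordan \cite{CTBJ22} found the optimal Euclidean error when all one-dimensional projections have a bounded $(1+\delta)^{\text{th}}$ moment. For $n\ge d$ samples and constant confidence it is of order $(d/n)^{\delta/(1+\delta)}$. Lugosi and Mendelson \cite{LM20} studied accuracy that depends on the direction, under assumptions stronger than finite variance.

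On a quantum computer, Montanaro \cite{Mon15} gave a nearly quadratic speed-up for a real variable of bounded variance. Hamoudi \cite{Ham21} dispensed with the variance bound by truncating at an estimated quantile, and Kothari and O'Donnell \cite{KO23} removed the last logarithmic factors. Moments of order below two were treated by Heinrich and Novak \cite{Hei02,HN03} for finite sums, and by Wu et al.\ \cite{WGAW23} for bandit problems. Our starting point is the theorem of Blanchet, Szegedy and Wang \cite{BSW24}: if a bound $C\ge\bE|X|^{1+\delta}$ is known, then $\calO_\delta(C^{1/2\delta}\epsilon^{-(1+\delta)/2\delta})$ quantum samples give error $\epsilon$ with probability $4/5$, and this number is optimal.

For vectors of finite variance, Cornelissen, Hamoudi and Jerbi \cite{CHJ22} and Tang \cite{Tan25} bound the error by means of the trace of the covariance. Luo et al.\ \cite{LLA26} handle heavy tails when a bound on the $(1+\delta)^{\text{th}}$ moment of the Euclidean length $|X-\mu|$ is known. They leave a gap in the dependence on $d$, and an optimal estimator for their problem is reported in \cite[Section 10.31.3]{Sen26}. In all of these results one number measures the size of $X$. The guarantee in a direction of small fluctuations is therefore no better than in a direction of large ones.

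In this paper we prove that the scalar guarantee of \cite{BSW24} can be had in all directions simultaneously, each with its own unknown moment, for a factor $\calO_\delta(d)$ in the number of samples. The algorithm first learns an ellipsoid at which to truncate. It then estimates the truncated mean, with an error shaped like that ellipsoid. The difficulty is that the ellipsoid has to be learned from heavy-tailed samples, and a few outliers can make it much too large. Our main new tool, Lemma~\ref{lem:size}, controls any matrix that lies below several independent sample scatter matrices, with no dependence on the tails or on a condition number.

We also prove classical and quantum lower bounds. They show that the factor $d$ is necessary, and that the speed-up in the accuracy and in the moment is quadratic in every dimension.

\section{Quantum Monte Carlo algorithm for random vectors}\label{sec:main}

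Let $X\in\bR^d$ be the output of a classical or quantum algorithm $\calA$, and let $\mu=\bE[X]$. For $0<\delta\le1$ and $\theta\in\bR^d$ we write
\[
p=1+\delta,\qquad q=\frac{1+\delta}{\delta},\qquad
\sigma_p(\theta)=\big(\bE|\ip{\theta}{X-\mu}|^p\big)^{1/p}.
\]
Thus $1/p+1/q=1$ and $q\ge2$. The letter $c$ denotes absolute constants, which may change from one statement to the next. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a quantum algorithm that, given the code $\calA$ of a random vector $X\in\bR^d$, a number $\delta\in(0,1]$ and an integer $n\ge cd/\delta^2$, uses at most $n$ samples and outputs a vector $\widehat\mu$ such that, with probability at least $4/5$,
\begin{equation}\label{eq:main}
|\ip{\theta}{\widehat\mu-\mu}|\;\le\;\frac{c}{\sqrt\delta}\;\sigma_{1+\delta}(\theta)\left(\frac dn\right)^{2\delta/(1+\delta)}
\qquad\text{for all }\theta\in\bR^d .
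\end{equation}
\end{theorem}

A moment bound is needed only to convert a target accuracy into a budget.

\begin{corollary}\label{cor:norm}
Let $\|\cdot\|$ be any norm on $\bR^d$, with dual norm $\|\cdot\|_*$. Suppose that
\begin{equation}\label{eq:weak}
\bE|\ip{\theta}{X-\mu}|^{1+\delta}\le C\qquad\text{whenever }\|\theta\|_*\le1 .
\end{equation}
Given $\delta$, $C$ and $0<\epsilon\le C^{1/(1+\delta)}$, a quantum algorithm achieves $\|\widehat\mu-\mu\|\le\epsilon$ with probability at least $4/5$ using
\[
\calO_\delta\big(d\;C^{1/2\delta}\,\epsilon^{-(1+\delta)/2\delta}\big)
\]
samples. The algorithm does not need to know the norm.
\end{corollary}

\begin{remark}
The case $d=1$ of Corollary~\ref{cor:norm} gives Theorem 1 of \cite{BSW24}. Indeed, centering multiplies their moment bound by at most $2^{1+\delta}$, and under their hypothesis the estimate $0$ suffices when $\epsilon>C^{1/(1+\delta)}$. For $d=1$, working from a budget is the approach of \cite{Ham21,KO23}. What is new here is the simultaneous guarantee and its dependence on $d$. For $\delta=1$ and an unknown nonsingular covariance $\Sigma$, \eqref{eq:main} reads $|\Sigma^{-1/2}(\widehat\mu-\mu)|\le cd/n$.
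\end{remark}

To compare with earlier work, take the Euclidean norm and $C=1$. Averaging \eqref{eq:weak} over a random direction gives $\bE|X-\mu|^p=\calO(d^{p/2})$, and this order is attained. The table lists the factor that multiplies $\epsilon^{-q/2}$ in the sample complexity, for fixed $\delta$ and small $\epsilon$.

\begin{center}
\begin{tabular}{p{4.2in}|c}
Method & Factor\\\hline
\cite{BSW24}, one coordinate at a time & $\widetilde\calO(d^{1+q/4})$\\[3pt]
The estimator of \cite{LLA26} & $\widetilde\calO(d^{1/2+q/4})$\\[3pt]
Any estimator that assumes only $\bE|X-\mu|^p\le d^{p/2}$, by the lower bound of \cite{LLA26} & $\Omega(d^{\max\{1,q/4\}})$\\[3pt]
Corollary~\ref{cor:norm} and Theorem~\ref{thm:lb} & $\Theta(d)$
\end{tabular}
\end{center}

On this class we gain a power of $d$ over \cite{LLA26} for every $\delta<1$. For $\delta<1/3$ we gain a power of $d$ over every method that relies on the moment of the length alone. Such methods can still be cheaper when that moment is much smaller than $d^{p/2}$ and only the Euclidean error matters.

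\section{The Model}

We use the model of \cite{KO23,BSW24}. The code is a unitary $\calA$ with
\[
\calA|0\rangle=\sum_x\sqrt{\bP[X=x]}\;|x\rangle|\text{garbage}_x\rangle .
\]
A \emph{sample} is one application of $\calA$ or $\calA^{-1}$, possibly controlled. Operations that do not involve $\calA$, including real arithmetic, are exact and free. In particular, $\calA$ provides a code for any known function of $X$ at no extra cost. All our bounds on the number of samples hold on every run.

The output register is finite, so $X$ takes finitely many values. No bound below depends on the number or the size of these values. As in \cite[Section 3.1]{BSW24}, `infinite variance' means that the variance may be arbitrarily large.

We use the following result as a black box.

\begin{theorem}[\cite{KO23}]\label{thm:KO}
Given the code of a real random variable $W$ and an integer $n\ge1$, a quantum algorithm that uses $\calO(n)$ samples returns, with probability at least $0.9$, a number within $\sqrt{\operatorname{Var}W}/n$ of $\bE[W]$. It needs no bound on the variance.
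\end{theorem}

We also need to draw from a reweighted distribution. The next lemma is amplitude amplification \cite{BHMT02} with a random number of iterations, as in \cite{BBHT98}.

\begin{lemma}\label{lem:amp}
Let $Z$ be a known function of $X$, let $\rho$ be a known function with values in $[0,1]$, and suppose that $a=\bE[\rho(Z)]>0$. For every integer $K\ge1$ there is a procedure that uses at most $2K$ samples and either fails or returns a value of $Z$. It returns $z$ with probability $\kappa\,\rho(z)\,\bP[Z=z]$, where $\kappa$ does not depend on $z$ and
\[
\kappa\le2K^2,\qquad 1/\kappa\le4\,(a+K^{-2}).
\]
\end{lemma}

\begin{proof}
Run the code and rotate a flag qubit so that it is $1$ with probability $\rho(Z)$. Apply $k$ amplification iterations, with $k$ uniform in $\{0,\dots,K-1\}$, and measure. Given that the flag is $1$, the value $z$ has probability $\rho(z)\bP[Z=z]/a$. Write $a=\sin^2\phi$ with $0<\phi\le\pi/2$. The flag is $1$ with probability
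\[
\kappa a=\frac1K\sum_{k=0}^{K-1}\sin^2((2k+1)\phi)=\frac12-\frac{\sin(4K\phi)}{4K\sin2\phi},
\]
where the last expression is read as $1$ for $\phi=\pi/2$. The average of $(2k+1)^2$ is $(4K^2-1)/3\in[K^2,2K^2]$. Since $|\sin((2k+1)\phi)|\le(2k+1)\sin\phi$, we get $\kappa\le2K^2$.

If $\phi\le\pi/(4K)$, then $\sin((2k+1)\phi)\ge\frac2\pi(2k+1)\sin\phi$, so $\kappa\ge K^2/4$. If $\phi\ge\pi/2-\pi/(4K)$, then $\sin(4K\phi)\le0$, so $\kappa a\ge1/2$. In the remaining case $\sin2\phi\ge\sin(\pi/(2K))\ge1/K$, so $\kappa a\ge1/4$.
\end{proof}

\section{Background on scatter matrices}

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order and $S^+$ for the pseudoinverse. For a $D\times D$ matrix $S\succeq0$ and $z\in\bR^D$, let
\[
\ell_S(z)=\sup_y\{2\ip yz-y^\top Sy\}=
\begin{cases}z^\top S^+z&\text{if $z$ is in the range of $S$,}\\ \infty&\text{otherwise.}\end{cases}
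\]
This quantity is nonincreasing in $S$ and is positive for $z\ne0$. It determines $S$ through $y^\top Sy=\sup_z\{2\ip yz-\ell_S(z)\}$.

Let $T_1,\dots,T_r\succeq0$. The sum $\sum_i\ell_{T_i}$ is a positive definite quadratic form on the intersection of their ranges and is infinite elsewhere. Hence it equals $\ell_H$ for a unique $H\succeq0$, the \emph{parallel sum} of the $T_i$ \cite{AD69}. We have
\begin{equation}\label{eq:par}
\ell_H=\sum_{i=1}^r\ell_{T_i},\qquad H\preceq T_i\quad(1\le i\le r).
\end{equation}
For invertible matrices, $H=(\sum_iT_i^{-1})^{-1}$.

An \emph{$m$-sample scatter matrix} of a random vector $Y\in\bR^D$ is a matrix $T=\sum_{l=1}^mY_lY_l^\top$, where the $Y_l$ are independent copies of $Y$. The following leave-one-out bound is standard; it underlies the row sampling method of \cite{CLM15}.

\begin{lemma}\label{lem:loo}
If $Y$ is independent of such a matrix $T$, then $\bE[\min\{1,\ell_T(Y)\}]\le2D/m$.
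\end{lemma}

\begin{proof}
Let $T'=T+YY^\top$. The $m+1$ numbers $\ell_{T'}(Y),\ell_{T'}(Y_1),\dots,\ell_{T'}(Y_m)$ have the same distribution, and their sum is the rank of $T'$. So $\bE[\ell_{T'}(Y)]\le D/m$. If $Y$ is in the range of $T$, the Sherman--Morrison formula gives $\ell_{T'}(Y)=\ell_T(Y)/(1+\ell_T(Y))$. Otherwise $\ell_{T'}(Y)=1$. In both cases $\ell_{T'}(Y)\ge\frac12\min\{1,\ell_T(Y)\}$.
\end{proof}

Finally, recall that the square root and the logarithm preserve the order $\preceq$, and that $L\mapsto\tr\exp L$ is increasing for this order. We will apply the next theorem to independent matrices one at a time, as Tropp \cite{Tro12} does.

\begin{theorem}[Lieb {\cite[Theorem 6]{Lie73}}]\label{thm:lieb}
For every symmetric matrix $L$, the function $M\mapsto\tr\exp(L+\log M)$ is concave on the positive definite matrices.
\end{theorem}

\section{Upper Bounds}\label{sec:upper}

We will show that the error of our estimate is exactly the effect of a small reweighting of the distribution of $X$. H\"older's inequality then treats all directions together, without a union bound.

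For a scalar or vector function $f$ of $X$, let $\|f\|_{L^t}=(\bE_X|f|^t)^{1/t}$. Here $\bE_X$ averages over a fresh copy of $X$, with all outcomes of the algorithm held fixed. We write $x_+=\max\{x,0\}$.

\begin{prop}\label{prop:master}
There is a quantum algorithm that, given the code of $X\in\bR^d$ and integers $r\ge2$ and $n\ge cr^2d$, uses at most $n$ samples and outputs $\widehat\mu$ with the following property. With probability at least $4/5$ there is a real function $w$ such that
\begin{equation}\label{eq:rep}
\widehat\mu-\mu=\bE_X[w(X)(X-\mu)]
\end{equation}
and, for every real $t\ge2$,
\begin{equation}\label{eq:wbound}
\|w\|_{L^t}\le c\sqrt t\;(d+1)^{(1/r-1/t)_+}\left(\frac{r^2d}{n}\right)^{2/t}.
\end{equation}
\end{prop}

The function $w$ depends on the unknown distribution and is never computed. We first deduce the results of Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:norm}]
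Take $r=\lceil q\rceil\le3/\delta$. By \eqref{eq:rep} and H\"older's inequality,
\begin{equation}\label{eq:holder}
|\ip{\theta}{\widehat\mu-\mu}|\le\|w\|_{L^q}\;\sigma_p(\theta)\qquad\text{for all }\theta .
\end{equation}
In \eqref{eq:wbound} with $t=q$, the exponent of $d+1$ is zero. Moreover $r^{4/q}\le(q+1)^{4/q}\le9$ and $q\le2/\delta$. This proves \eqref{eq:main}.

Under \eqref{eq:weak}, the supremum of \eqref{eq:main} over $\|\theta\|_*\le1$ gives $\|\widehat\mu-\mu\|\le c\,\delta^{-1/2}C^{1/p}(d/n)^{2/q}$. Since $C^{1/p}/\epsilon\ge1$, some admissible $n=\calO_\delta(d\,(C^{1/p}/\epsilon)^{q/2})$ makes this at most $\epsilon$. Finally, $q/(2p)=1/(2\delta)$.
\end{proof}

\subsection{Matrices below independent scatter matrices}

The algorithm will make a random error whose covariance is built from observed samples. To express such an error as a reweighting, we need the following lemma. Its change of coordinates is in the style of Lewis \cite{Lew79}. It normalizes the mean of the \emph{square root} of the scatter matrix, and this is why the variance of $Y$ does not appear.

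\begin{lemma}\label{lem:size}
Let $Y\in\bR^D$ take finitely many values, which span a space of dimension $k\ge1$. Let $T_1,\dots,T_r$ be independent $m$-sample scatter matrices of $Y$, and let $H$ be a function of them with $0\preceq H\preceq T_i$ for all $i$. Then there are a nonrandom function $b$ with values in $\bR^k$ and a random $k\times k$ matrix $G\succeq0$ such that, with $B=m\,\bE[Yb(Y)^\top]$,
\[
|b|\le1,\qquad m\,\bE[b(Y)b(Y)^\top]\preceq I,\qquad H=BG^2B^\top,\qquad\bE[\tr G^r]\le D .
\]
\end{lemma}

\begin{proof}
The ranges of the $T_i$ and of $H$ lie in the span of the values of $Y$. We identify this span with $\bR^k$. Let $T=\sum_{l\le m}Y_lY_l^\top$ be a scatter matrix.

\smallskip\noindent\emph{Step 1: coordinates.} For a $k\times k$ matrix $A$, let
\[
\Psi(A)=\bE\big[\tr\,(ATA^\top)^{1/2}\big].
\]
This is the expected nuclear norm of the matrix with columns $AY_1,\dots,AY_m$. The values of $Y$ span $\bR^k$, so $\Psi$ is a norm, and $|\det A|$ is at most a constant times $\Psi(A)^k$. Hence $\Psi(A)-\log|\det A|$ has compact sublevel sets among the invertible matrices. Fix a minimizer $A$ and put $M=(ATA^\top)^{1/2}$.

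Let $E$ be a symmetric matrix and $s$ a small real number. The matrices $(I+sE)M^2(I+sE)$ and $M(I+sE)^2M$ have the same eigenvalues, so
\[
\Psi((I+sE)A)=\bE\big[\tr\,(M(I+sE)^2M)^{1/2}\big].
\]
The matrix under the root is positive definite on the range of $M$ and vanishes on its kernel. The trace is therefore differentiable at $s=0$, with derivative $\frac12\tr(M^+\cdot2MEM)=\tr(EM)$. The derivative of $\log|\det((I+sE)A)|$ is $\tr E$. By minimality, $\tr(E\,\bE[M])=\tr E$ for all symmetric $E$, that is,
\begin{equation}\label{eq:iso}
\bE[M]=I .
\end{equation}

\noindent\emph{Step 2: the function $b$.} Let $U_l=M^+AY_l$ and $b(y)=\bE[U_1\mid Y_1=y]$. The matrix $\sum_lU_lU_l^\top=M^+M^2M^+$ is an orthogonal projection. Thus $|U_1|\le1$, and so $|b|\le1$. By Jensen's inequality and symmetry in $l$,
\[
m\,\bE[b(Y)b(Y)^\top]\preceq m\,\bE[U_1U_1^\top]=\bE\Big[\sum_lU_lU_l^\top\Big]\preceq I .
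\]
By symmetry again and \eqref{eq:iso},
\[
AB=\bE\Big[\sum_lAY_lU_l^\top\Big]=\bE[M^2M^+]=\bE[M]=I .
\]

\noindent\emph{Step 3: the matrix $G$.} Let $G=(AHA^\top)^{1/2}$. Since $B=A^{-1}$, we have $H=BG^2B^\top$. The matrices $M_i=(AT_iA^\top)^{1/2}$ are independent, each has mean $I$, and $G\preceq M_i$. For $\lambda>0$ it follows that $r\log(G+\lambda I)\preceq\sum_i\log(M_i+\lambda I)$. Therefore
\[
\bE[\tr G^r]\le\bE\Big[\tr\exp\sum_{i=1}^r\log(M_i+\lambda I)\Big]
\le\tr\exp\sum_{i=1}^r\log(\bE[M_i]+\lambda I)=k(1+\lambda)^r .
\]
The second inequality applies Theorem~\ref{thm:lieb} and Jensen's inequality to each $M_i$ in turn. Let $\lambda\to0$.
\end{proof}

\subsection{Learning where to truncate}

Let $Z=(1,X)\in\bR^D$, where $D=d+1$. The constant coordinate will take care of centering. Fix integers $r\ge2$ and $J\ge10$, and set
\[
m=64rD,\qquad N=m\,4^J,\qquad u=4^{-J},\qquad\Lambda_t=D^{(1/r-1/t)_+}\,u^{1/t}.
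\]
The first stage of the algorithm starts from $S_0=0$ and performs the following round for $j=0,\dots,J-1$.
\begin{enumerate}
\item Let $\rho_j=\min\{1,\ell_{S_j}\}$. This function is positive at every value of $Z$.
\item Run the procedure of Lemma~\ref{lem:amp} with $\rho=\rho_j$ and $K=2^j$, independently $rm$ times. Record $Y=z/\sqrt{\rho_j(z)}$ when a run returns $z$, and $Y=0$ when it fails.
\item Split the records into $r$ batches of size $m$, with scatter matrices $T_1,\dots,T_r$. Let $H_j$ be their parallel sum, and set $S_{j+1}=S_j+H_j$.
\end{enumerate}
The stage outputs $S=S_J$ and uses at most $2rm\,2^J$ samples.

Refining importance weights in rounds is an idea from matrix approximation \cite{CLM15}, which Apers and Gribling \cite{AG23} combined with quantum search. They construct a spectral approximation, at a cost that includes logarithmic factors. We only need the two properties below. The first says that the ellipsoid $\{\ell_S\le1\}$ is large enough, and the second that it is not too large.

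\begin{lemma}\label{lem:cover}
Let $a_j=\bE_X[\min\{1,\ell_{S_j}(Z)\}]$. Then $\bE[a_J]\le u$.
\end{lemma}

\begin{proof}
Condition on the rounds before round $j$, and let $\kappa_j$ be the number given by Lemma~\ref{lem:amp} in round $j$. For a fixed matrix $T\succeq0$ and a fresh record $Y$ of this round,
\[
\bE[\min\{1,\ell_T(Y)\}]=\kappa_j\,\bE_X[\min\{\rho_j(Z),\ell_T(Z)\}].
\]
Since $S_{j+1}\succeq S_j$ and $S_{j+1}\succeq H_j$, equation \eqref{eq:par} gives
\[
\min\{1,\ell_{S_{j+1}}\}\le\min\{\rho_j,\ell_{H_j}\}\le\sum_{i=1}^r\min\{\rho_j,\ell_{T_i}\}.
\]
By Lemmas~\ref{lem:loo} and~\ref{lem:amp}, the conditional expectation of $a_{j+1}$ is at most
\[
\frac{2rD}{m\kappa_j}\le\frac18\,(a_j+4^{-j}).
\]
As $a_0=1$, induction gives $\bE[a_j]\le4^{-j}$ for all $j\le J$.
\end{proof}

\begin{lemma}\label{lem:small}
To each outcome of the first stage one can assign a number $\gamma\ge0$ and a function $h$ with values in $\bR^D$ such that $\bE[\gamma]\le1$,
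\[
S^{1/2}=\bE_X[Z\,h(Z)^\top],\qquad\text{and}\qquad\|h\|_{L^t}\le2\gamma N\Lambda_t\quad\text{for all }t\ge2 .
\]
\end{lemma}

\begin{proof}
Condition on the rounds before round $j$. By \eqref{eq:par}, Lemma~\ref{lem:size} applies to the records of round $j$ and to $H_j$. It gives $b_j$, $B_j$ and $G_j$. Put
\[
N_j=m\kappa_j,\qquad
\beta_j(z)=\sqrt{\rho_j(z)}\;b_j\Big(z/\sqrt{\rho_j(z)}\Big),\qquad
h_j=N_jG_j\beta_j .
\]
A run returns $z$ with probability $\kappa_j\rho_j(z)\bP[Z=z]$. Hence
\[
|\beta_j|\le1,\qquad N_j\,\bE_X[\beta_j\beta_j^\top]\preceq I,\qquad B_j=N_j\,\bE_X[Z\beta_j^\top].
\]
In particular $F_j=\bE_X[Zh_j^\top]=B_jG_j$ satisfies $F_jF_j^\top=H_j$.

Let $t\ge2$. Jensen's inequality in an eigenbasis of $G_j$ gives
\[
|G_j\beta_j|^t\le|\beta_j|^{t-2}\,\beta_j^\top G_j^t\beta_j\le\beta_j^\top G_j^t\beta_j .
\]
Averaging over $X$, we obtain $\|h_j\|_{L^t}^t\le N_j^{t-1}\tr G_j^t$. Let $\gamma_j=(D^{-1}\tr G_j^r)^{1/r}$, so that $\bE[\gamma_j]\le1$. The matrix $G_j$ has at most $D$ eigenvalues, and comparing their $\ell_t$ and $\ell_r$ norms gives $(\tr G_j^t)^{1/t}\le D^{\max\{1/t,1/r\}}\gamma_j$. By Lemma~\ref{lem:amp}, $N_j/N\le2\cdot4^{j-J}\le1$. Since $1-1/t\ge1/2$ and $D/N\le u$,
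\begin{equation}\label{eq:hj}
\frac{\|h_j\|_{L^t}}{N}\le\Big(\frac{N_j}{N}\Big)^{1-1/t}N^{-1/t}D^{\max\{1/t,1/r\}}\gamma_j\le2\cdot2^{j-J}\gamma_j\,\Lambda_t .
\end{equation}

Let $\gamma=\sum_{j<J}2^{j-J}\gamma_j$, so that $\bE[\gamma]\le1$. Stack $h_0,\dots,h_{J-1}$ into one vector function $\tilde h$, and let $F=\bE_X[Z\tilde h^\top]$. Then $FF^\top=\sum_jH_j=S$, and summing \eqref{eq:hj} gives $\|\tilde h\|_{L^t}\le2\gamma N\Lambda_t$. The matrix $O=F^\top(S^{1/2})^+$ satisfies $FO=S^{1/2}$, and $O^\top O$ is an orthogonal projection. So $h=O^\top\tilde h$ has both required properties.
\end{proof}

\subsection{Estimating the truncated mean}

The second stage must produce an error that is small in each fixed direction; a bound on its length would not be enough. The ingredients here are known. We use Jordan's Fourier method \cite{Jor05}, as in \cite{CHJ22,Tan25}, with the random offset of unbiased phase estimation \cite{ACGN23}. Errors that are small in each fixed direction were also obtained in \cite{MOSZ25}. We include a proof of the form we need, which has no logarithmic factors.

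\begin{lemma}\label{lem:read}
Let $\Phi:\bR^D\to\bR^D$ be a known function with $|\Phi|\le1$, let $\tau>0$, and let $N\ge10\sqrt D$ be an integer. There is an algorithm that uses $\calO(1+N\tau)$ samples and has the following property. If $\bE|\Phi(Z)|^2\le\tau^2$, its output is within total variation distance $1/25$ of $\bE[\Phi(Z)]+\zeta/N$, where the law of $\zeta$ depends only on $D$ and $N$, and
\begin{equation}\label{eq:subg}
\big(\bE|\ip v\zeta|^t\big)^{1/t}\le\sqrt t\,|v|\qquad\text{for all }v\in\bR^D,\ t\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=N^2$ and $\bar\Phi=\bE[\Phi(Z)]$. Prepare the unit vector $\sum_\nu\alpha_\nu|\nu\rangle$, where $\nu\in\{-L,\dots,L\}^D$ and $\alpha_\nu>0$ is proportional to $\prod_i\binom{2L}{L+\nu_i}$. Under the probabilities $\alpha_\nu^2$, the coordinates $\nu_i$ are independent centered hypergeometric variables of variance $L^2/(4L-1)\le L$. Hence
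\begin{equation}\label{eq:avgvar}
\sum_\nu\alpha_\nu^2\operatorname{Var}\ip{\nu}{\Phi(Z)}\le L\tau^2 .
\end{equation}

\noindent\emph{Writing the mean into the phase.} Let $n'=\lceil100N\tau\rceil$. Apply Theorem~\ref{thm:KO} with parameter $n'$ to $\ip\nu{\Phi(Z)}$, and take the median $e$ of a constant number of runs, so that the failure probability is at most $10^{-4}$. Defer all measurements, and pad the circuit with calls whose control is off, so that the calls to the code occur at fixed positions. This gives a unitary controlled by $\nu$ that uses $\calO(n')$ samples. Apply it, multiply by the phase $\exp(\ii e)$, and apply its inverse.

For a fixed $\nu$, the squared distance of the work register from $\exp(\ii\ip\nu{\bar\Phi})|0\rangle$ is
\[
\bE\big|\exp(\ii e)-\exp(\ii\ip\nu{\bar\Phi})\big|^2\le\frac{\operatorname{Var}\ip\nu{\Phi(Z)}}{(n')^2}+4\cdot10^{-4}.
\]
By \eqref{eq:avgvar}, the whole state is within distance $\sqrt{5\cdot10^{-4}}<0.03$ of the ideal state $\sum_\nu\alpha_\nu\exp(\ii\ip\nu{\bar\Phi})|\nu\rangle|0\rangle$. Passing to the ideal state changes the output distribution by at most $0.03$ in total variation.

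\smallskip\noindent\emph{Measuring the phase.} Let $Q=2L+1$, and treat each coordinate $i$ as follows. Draw $\omega$ uniformly from $[0,2\pi/Q)$, apply the unitary
\[
|\nu_i\rangle\mapsto Q^{-1/2}\sum_{l=0}^{Q-1}\exp\big(-\ii\nu_i(\omega+2\pi l/Q)\big)|l\rangle,
\]
and measure $l$. Output $y_i=\omega+2\pi l/Q$, reduced modulo $2\pi$ to $[-\pi,\pi)$. We have $\sum_{k=-L}^L\binom{2L}{L+k}\exp(\ii kx)=(2\cos(x/2))^{2L}$. So on the ideal state $y_i=\bar\Phi_i+\xi_i$ modulo $2\pi$, where the $\xi_i$ are independent with density proportional to $\cos^{4L}(x/2)$ on $[-\pi,\pi]$.

Since $2L\tan(x/2)\ge Lx$ on $[0,\pi)$, the ratio of this density to the centered Gaussian density of variance $1/L$ is nonincreasing in $|x|$. Put $\zeta=N\xi$. The $\zeta_i$ are then independent and symmetric, and $|\zeta_i|$ is stochastically dominated by $|g_i|$, where $g$ is a standard Gaussian vector. The contraction principle for random signs gives $\bE|\ip v\zeta|^t\le\bE|\ip vg|^t\le(\sqrt t\,|v|)^t$, which is \eqref{eq:subg}.

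Finally, $|\bar\Phi_i|\le1$, so $y=\bar\Phi+\xi$ unless some $|\xi_i|$ exceeds $2$. By Chebyshev's inequality this has probability at most $D/(4L)\le1/400$, and $0.03+1/400<1/25$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Run the first stage to obtain $S$. Then apply Lemma~\ref{lem:read} with $N=m4^J$, $\tau=5\sqrt u$ and
\[
\Phi(z)=(S^{1/2})^+z\cdot\bI(\ell_S(z)\le1).
\]
Let $y$ be its output, and write $S^{1/2}y=(\widehat z,\widehat x)\in\bR\times\bR^d$. Return $\widehat\mu=\widehat x/\widehat z$, or $0$ if $\widehat z=0$. Since $N\tau=5m2^J$, the two stages use at most $c_0r^2d\,2^J$ samples for an absolute constant $c_0\ge1$. We take $J$ to be the largest integer for which this is at most $n$. Then $2^{-J}<2c_0r^2d/n$, and $J\ge10$ provided that $n\ge2^{10}c_0r^2d$.

By Lemmas~\ref{lem:cover} and~\ref{lem:small} and Markov's inequality, $a_J\le25u$ and $\gamma\le25$ except with probability $2/25$. Fix such an outcome of the first stage. We have $|\Phi|^2\le\min\{1,\ell_S\}$, so the hypothesis of Lemma~\ref{lem:read} holds. We may therefore couple $y$ with $\zeta$ so that $y=\bE_X[\Phi(Z)]+\zeta/N$ except with probability $1/25$. When this equality holds, Lemma~\ref{lem:small} gives
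\begin{equation}\label{eq:w0}
S^{1/2}y=\bE_X[(1+w_0)Z],\qquad w_0=w_1-\bI(\ell_S(Z)>1),\qquad w_1=\frac{\ip{h(Z)}{\zeta}}{N}.
\end{equation}

The indicator in \eqref{eq:w0} has $L^t$ norm at most $a_J^{1/t}\le5\Lambda_t$. By \eqref{eq:subg} and Lemma~\ref{lem:small},
\[
\bE_\zeta\|w_1\|_{L^t}^t\le\big(\sqrt t\,\|h\|_{L^t}/N\big)^t\le(50\sqrt t\,\Lambda_t)^t .
\]
So $\|w_1\|_{L^t}\le250\sqrt t\,\Lambda_t$ for all integers $t\ge2$, except with probability $\sum_{t\ge2}5^{-t}=1/20$. The failure probabilities add up to $2/25+1/25+1/20<1/5$. Assume from now on that no failure occurs.

As a function of $1/t$, $\log\|w_1\|_{L^t}$ is convex. Because $r$ is an integer, $\log\Lambda_t$ is affine in $1/t$ between consecutive integer values of $t$. Interpolating, and using $\lceil t\rceil\le3t/2$, we get
\[
\|w_0\|_{L^t}\le250\sqrt{3t/2}\;\Lambda_t+5\Lambda_t\le320\sqrt t\,\Lambda_t\qquad\text{for all real }t\ge2 .
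\]
In particular $\|w_0\|_{L^2}\le320\sqrt2\cdot2^{-J}\le1/2$. The first coordinate of \eqref{eq:w0} now shows that $\widehat z=1+\bE_X[w_0]\ge1/2$. The other coordinates give
\[
\widehat\mu-\mu=\frac{\bE_X[(1+w_0)(X-\mu)]}{\widehat z}=\bE_X\Big[\frac{w_0}{\widehat z}\,(X-\mu)\Big].
\]
Thus $w=w_0/\widehat z$ satisfies \eqref{eq:rep} and $\|w\|_{L^t}\le640\sqrt t\,\Lambda_t$. Since $u^{1/t}\le2c_0(r^2d/n)^{2/t}$, this is \eqref{eq:wbound}.
\end{proof}

\subsection{Confidence and mean absolute error}

When the norm in Corollary~\ref{cor:norm} is known, the usual powering argument reduces the failure probability to $\eta$. Make $\calO(\log(1/\eta))$ runs at accuracy $\epsilon/3$. Return an output that is within $2\epsilon/3$ of more than half of the outputs, or $0$ if there is none. If more than half of the runs succeed, such an output exists and is within $\epsilon$ of $\mu$.

Theorem 4 of \cite{BSW24} bounds the mean absolute error for $d=1$ at the cost of an extra factor $\log(C/\epsilon)$. A standard comparison across accuracy levels avoids this factor.

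\begin{theorem}\label{thm:mae}
Suppose that the norm, $\delta$ and $C$ are known, and that $\bE|\ip\theta X|^{1+\delta}\le C$ whenever $\|\theta\|_*\le1$. For $0<\epsilon\le C^{1/(1+\delta)}$, a quantum algorithm achieves $\bE\|\widehat\mu-\mu\|\le\epsilon$ using $\calO_\delta(d\,C^{1/2\delta}\epsilon^{-(1+\delta)/2\delta})$ samples.
\end{theorem}

\begin{proof}
We have $\|\mu\|\le C^{1/p}$, and \eqref{eq:weak} holds with $2^pC$ in place of $C$. Let $\epsilon_j=2^j\epsilon/8$, and let $j_*$ be the least index with $\epsilon_{j_*}\ge C^{1/p}$. Put $\mu_{j_*}=0$. For $0\le j<j_*$, compute an estimate $\mu_j$ of accuracy $\epsilon_j$ with failure probability at most $4^{-j-1}$. Level $j$ costs $\calO((j+1)2^{-j})$ times the stated bound, so the total cost is as claimed.

Set $y_{j_*}=0$. For $j=j_*-1,\dots,0$, set $y_j=\mu_j$ if $\|\mu_j-y_{j+1}\|\le3\epsilon_j$, and $y_j=y_{j+1}$ otherwise. Return $y_0$. Let $k\ge0$ be the least index such that all levels $j\ge k$ are accurate. Then $y_k=\mu_k$, and so $\|y_0-\mu\|\le\epsilon_k+3\sum_{j<k}\epsilon_j\le4\epsilon_k$. Since $\bP[k=j]\le4^{-j}$, the expected error is at most $8\epsilon_0=\epsilon$.
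\end{proof}

\section{Lower bounds}\label{sec:lower}

The lower bound of \cite{BSW24} hides one search problem in the mean. We hide one in each coordinate. Luo et al.\ \cite{LLA26} use the same kind of composition of search with string recovery. We give a direct proof, by the adversary method of Ambainis \cite{Amb02}, with the scaling that \eqref{eq:weak} requires.

Fix $1\le s\le q$, with conjugate exponent $s'$, and fix $0<\epsilon\le C^{1/p}/50$. Let
\[
K=\left\lfloor\Big(\frac{C^{1/p}}{50\epsilon}\Big)^q\right\rfloor\ge1,\qquad\Delta=25\,\epsilon\,d^{-1/s}.
\]
An input is a string $k\in\{0,1,\dots,K\}^d$. The code prepares the uniform superposition over seeds $(i,l)\in[d]\times[K]$ and makes one query, which writes
\[
X=dK\Delta\cdot\bI(l=k_i)\cdot e_i
\]
into the output register. Here $e_i$ is the $i$th coordinate vector. Thus $\mu_i=\Delta\cdot\bI(k_i\ne0)$.

\medskip\noindent{\bf The moments.} Since $s'\ge p$, we have $\|\theta\|_p\le d^{1/s-1/q}\|\theta\|_{s'}$. For $\|\theta\|_{s'}\le1$ this gives
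\[
\big(\bE|\ip\theta X|^p\big)^{1/p}\le\Delta(dK)^{1/q}\|\theta\|_p\le25\,\epsilon K^{1/q}\le\tfrac12C^{1/p}.
\]
Centering at most doubles the left side, so \eqref{eq:weak} holds for the $\ell_s$ norm.

\medskip\noindent{\bf From estimation to search.} Suppose that an algorithm with $n$ samples achieves $\|\widehat\mu-\mu\|_s\le\epsilon$ with probability at least $4/5$ on every input. Guess that $k_i\ne0$ exactly when $\widehat\mu_i>\Delta/2$. On success, at most $(2\epsilon/\Delta)^s\le d/10$ guesses are wrong. So the expected number of wrong guesses is at most $0.3d$.

Draw the $k_i$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform in $[K]$. Let $l$ be uniform in $[K]$ and independent of $k$. Write $k^{i,0}$ and $k^{i,l}$ for $k$ with its $i$th entry replaced by $0$ and by $l$. Let $V_i$ be the total variation distance between the output distributions on these two inputs. The $i$th guess is wrong with probability at least $(1-\bE[V_i])/2$, and hence
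\begin{equation}\label{eq:tv}
\sum_{i=1}^d\bE[V_i]\ge0.4\,d .
\end{equation}

\noindent{\bf Classical samples.} The two inputs give the same sample unless the seed $(i,l)$ is drawn. So $V_i\le n/(dK)$, and \eqref{eq:tv} gives $n\ge0.4\,dK$.

\medskip\noindent{\bf Quantum samples.} Defer all measurements, and let $\psi_k$ be the current state of the algorithm on input $k$. Consider
\[
W=\sum_{i=1}^d\bE\big[1-\operatorname{Re}\ip{\psi_{k^{i,0}}}{\psi_{k^{i,l}}}\big].
\]
At the start $W=0$. At the end $V_i\le|\psi_{k^{i,0}}-\psi_{k^{i,l}}|$, so \eqref{eq:tv} and the Cauchy--Schwarz inequality give $0.4d\le\sqrt{2dW}$, that is, $W\ge0.08d$.

Only queries change $W$. Let $\Pi_{i,l}$ project onto the seed $(i,l)$, and let $\Pi_i=\sum_l\Pi_{i,l}$. The query operators of the two inputs preserve the seed and agree on all seeds except $(i,l)$. So one query, possibly controlled or inverted, changes $W$ by at most
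\[
2\sum_i\bE\big[\,|\Pi_{i,l}\psi_{k^{i,0}}|\cdot|\Pi_{i,l}\psi_{k^{i,l}}|\,\big].
\]
The state $\psi_{k^{i,0}}$ does not depend on $l$, the event $k_i=0$ has probability $1/2$, and $\sum_i|\Pi_i\psi_k|^2\le1$. Hence
\begin{align*}
\sum_i\bE|\Pi_{i,l}\psi_{k^{i,0}}|^2&=\frac1K\sum_i\bE\big[\,|\Pi_i\psi_k|^2\;\big|\;k_i=0\big]\le\frac2K,\\
\sum_i\bE|\Pi_{i,l}\psi_{k^{i,l}}|^2&\le\sum_i\bE\big[\,|\Pi_i\psi_k|^2\;\big|\;k_i\ne0\big]\le2 .
\end{align*}
By the Cauchy--Schwarz inequality, a query changes $W$ by at most $4/\sqrt K$. Therefore $n\ge d\sqrt K/50$.

Rounding down in the definition of $K$ loses at most a factor $2$, so we have proved the following.

\begin{theorem}\label{thm:lb}
Let $d\ge1$, $0<\delta\le1$, $1\le s\le(1+\delta)/\delta$ and $0<\epsilon\le C^{1/(1+\delta)}/50$. Suppose that an algorithm, which may depend on all these parameters, achieves $\|\widehat\mu-\mu\|_s\le\epsilon$ with probability at least $4/5$ for every code that satisfies \eqref{eq:weak} in the $\ell_s$ norm. If it is quantum, its worst-case sample complexity is
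\[
\Omega_\delta\big(d\;C^{1/2\delta}\epsilon^{-(1+\delta)/2\delta}\big).
\]
If it only draws classical samples, its worst-case sample complexity is $\Omega_\delta(d\,C^{1/\delta}\epsilon^{-(1+\delta)/\delta})$.
\end{theorem}

For fixed $\delta$, the rate in Theorem~\ref{thm:main} is therefore optimal jointly in $d$ and $n$, and Corollary~\ref{cor:norm} is optimal for these norms. We do not claim that every individual norm requires the factor $d$.

\section{A $\delta$-independent algorithm; Takeaway}

The last section of \cite{BSW24} looks for an algorithm that does not depend on $\delta$. It obtains one by giving the user a cutoff and the probabilities of the dyadic ranges below it. In our algorithm $\delta$ enters only through the number $r$ of batches, and logarithmically many batches serve all exponents together.

\begin{theorem}\label{thm:nodelta}
There is a quantum algorithm that, given only the code of $X\in\bR^d$ and an integer $n\ge cd\log^2(2d)$, uses at most $n$ samples and outputs $\widehat\mu$ such that, with probability at least $4/5$,
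\[
|\ip\theta{\widehat\mu-\mu}|\le\frac c{\sqrt\delta}\;\sigma_{1+\delta}(\theta)\left(\frac{d\log^2(2d)}{n}\right)^{2\delta/(1+\delta)}
\quad\text{for all }\theta\in\bR^d\text{ and all }\delta\in(0,1].
\]
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:master} with $r=1+\lceil\ln(d+1)\rceil$. Then $r=\calO(\log(2d))$ and $(d+1)^{1/r}\le3$. The bound \eqref{eq:wbound} holds for all $t\ge2$ on one event, and on that event we apply \eqref{eq:holder} for each $\delta$.
\end{proof}

So each direction is served by whichever of its moments gives the best bound, and the user does not have to know which one that is. A moment bound is still needed to certify that a given budget reaches a given accuracy.

We leave two questions open. One is whether the factor $\log^2(2d)$ in Theorem~\ref{thm:nodelta} can be removed. The other is the optimal dependence of \eqref{eq:main} on the failure probability, since our powering argument needs a known norm.

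\subsection{Pareto tails -- a case study}

Run the algorithm of Theorem~\ref{thm:main}, and now write $u=(d/n)^2$. On the event of Proposition~\ref{prop:master},
\[
\|w\|_{L^2}=\calO_\delta(u^{1/2}),\qquad\|w\|_{L^q}=\calO_\delta(u^{1/q}).
\]
Let $\theta$ be any direction in which $f=\ip\theta{X-\mu}$ has at most a Pareto tail:
\[
\bP[|f|>x]\le(\lambda/x)^\alpha\quad\text{for all }x>0,\qquad\text{where }1+\delta<\alpha<2 .
\]
Both $\lambda$ and $\alpha$ may depend on $\theta$, and neither is known to the algorithm. Put $y=\lambda u^{-1/\alpha}$. Integrating the tail bound gives
\[
\bE[f^2\,\bI(|f|\le y)]\le\frac{2}{2-\alpha}\,y^2u,\qquad
\bE[|f|^p\,\bI(|f|>y)]\le\frac{\alpha}{\alpha-p}\,y^pu .
\]
We apply H\"older's inequality to each of the two parts of $\bE_X[wf]$, and obtain
\[
|\ip\theta{\widehat\mu-\mu}|=\calO_{\alpha,\delta}(yu)=\calO_{\alpha,\delta}\Big(\lambda\,(d/n)^{(2\alpha-2)/\alpha}\Big).
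\]

\noindent{\bf Conclusion:} The error in this direction falls below $\epsilon\le\lambda$ with a budget of $\calO_{\alpha,\delta}(d\,(\lambda/\epsilon)^{\alpha/(2\alpha-2)})$ samples. In \cite[Section 7.1]{BSW24} this exponent is reached for $d=1$ by algorithms that are told the best cutoff or the dyadic probabilities, while the algorithm that is told only a moment has the larger exponent $(1+\delta)/2\delta$. Our estimate has the smaller exponent in all such directions at once, without that information.

\begin{thebibliography}{WGAW23}

\bibitem[ACGN23]{ACGN23}
Joran van Apeldoorn, Arjan Cornelissen, Andr\'as Gily\'en, and Giacomo Nannicini.
Quantum tomography using state-preparation unitaries.
In {\em SODA}, 2023.

\bibitem[AD69]{AD69}
W.~N. Anderson and R.~J. Duffin.
Series and parallel addition of matrices.
{\em Journal of Mathematical Analysis and Applications}, 26:576--594, 1969.

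\bibitem[AG23]{AG23}
Simon Apers and Sander Gribling.
Quantum speedups for linear programming via interior point methods.
arXiv:2311.03215, 2023.

\bibitem[Amb02]{Amb02}
Andris Ambainis.
Quantum lower bounds by quantum arguments.
{\em Journal of Computer and System Sciences}, 64(4):750--767, 2002.

\bibitem[BBHT98]{BBHT98}
Michel Boyer, Gilles Brassard, Peter H{\o}yer, and Alain Tapp.
Tight bounds on quantum searching.
{\em Fortschritte der Physik}, 46:493--505, 1998.

\bibitem[BHMT02]{BHMT02}
Gilles Brassard, Peter H{\o}yer, Michele Mosca, and Alain Tapp.
Quantum amplitude amplification and estimation.
{\em Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[BSW24]{BSW24}
Jose Blanchet, Mario Szegedy, and Guanyang Wang.
Quadratic speed-up in infinite variance quantum Monte Carlo.
arXiv:2401.07497, 2024.

\bibitem[CHJ22]{CHJ22}
Arjan Cornelissen, Yassine Hamoudi, and Sofiene Jerbi.
Near-optimal quantum algorithms for multivariate mean estimation.
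In {\em STOC}, 2022.

\bibitem[CLM$^+$15]{CLM15}
Michael~B. Cohen, Yin~Tat Lee, Cameron Musco, Christopher Musco, Richard Peng, and Aaron Sidford.
Uniform sampling for matrix approximation.
In {\em ITCS}, 2015.

\bibitem[CTBJ22]{CTBJ22}
Yeshwanth Cherapanamjeri, Nilesh Tripuraneni, Peter~L. Bartlett, and Michael~I. Jordan.
Optimal mean estimation without a variance.
In {\em COLT}, 2022.

\bibitem[Ham21]{Ham21}
Yassine Hamoudi.
Quantum sub-Gaussian mean estimator.
In {\em ESA}, 2021.

\bibitem[Hei02]{Hei02}
Stefan Heinrich.
Quantum summation with an application to integration.
{\em Journal of Complexity}, 18(1):1--50, 2002.

\bibitem[HN03]{HN03}
Stefan Heinrich and Erich Novak.
On a problem in quantum summation.
{\em Journal of Complexity}, 19(1):1--18, 2003.

\bibitem[Jor05]{Jor05}
Stephen~P. Jordan.
Fast quantum algorithm for numerical gradient estimation.
{\em Physical Review Letters}, 95:050501, 2005.

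\bibitem[KO23]{KO23}
Robin Kothari and Ryan O'Donnell.
Mean estimation when you have the source code; or, quantum Monte Carlo methods.
In {\em SODA}, pages 1186--1215, 2023.

\bibitem[Lew79]{Lew79}
D.~R. Lewis.
Ellipsoids defined by Banach ideal norms.
{\em Mathematika}, 26:18--29, 1979.

\bibitem[Lie73]{Lie73}
Elliott~H. Lieb.
Convex trace functions and the Wigner--Yanase--Dyson conjecture.
{\em Advances in Mathematics}, 11:267--288, 1973.

\bibitem[LLA$^+$26]{LLA26}
Bin Luo, Chengchang Liu, Jonathan Allcock, Shengyu Zhang, and John C.~S. Lui.
Quantum speedups for stochastic optimization with heavy-tailed noise.
arXiv:2607.25492, 2026.

\bibitem[LM20]{LM20}
G\'abor Lugosi and Shahar Mendelson.
Multivariate mean estimation with direction-dependent accuracy.
arXiv:2010.11921, 2020.

\bibitem[Mon15]{Mon15}
Ashley Montanaro.
Quantum speedup of Monte Carlo methods.
{\em Proceedings of the Royal Society A}, 471(2181):20150301, 2015.

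\bibitem[MOSZ25]{MOSZ25}
Annie Marsden, Liam O'Carroll, Aaron Sidford, and Chenyi Zhang.
Isotropic noise in stochastic and quantum convex optimization.
arXiv:2510.20745, 2025.

\bibitem[Sen26]{Sen26}
Sebastian Senge.
LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026.
arXiv:2612.01141, 2026.

\bibitem[Tan25]{Tan25}
Letian Tang.
More-efficient quantum multivariate mean value estimator from generalized Grover operator.
arXiv:2504.06940, 2025.

\bibitem[Tro12]{Tro12}
Joel~A. Tropp.
User-friendly tail bounds for sums of random matrices.
{\em Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem[WGAW23]{WGAW23}
Yulian Wu, Chaowen Guan, Vaneet Aggarwal, and Di~Wang.
Quantum heavy-tailed bandits.
arXiv:2301.09680, 2023.

\end{thebibliography}

\end{document}
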